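# Limits of the differential equations approach to $l_1$-minimization in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the convergence theorem of Moscoso, Novikov, Papanicolaou and Ryzhik for their $l_1$-minimization flow extends to infinite dimensions. For functions on an interval, we construct a problem with $AA^*=I$ and a unique minimizer for which the flow started from zero converges weakly, but not in measure. For functions on the line, under the same hypotheses, it can be unbounded. Both examples work for every value of the relaxation parameter. They also work for the discrete algorithm GeLMA with step at most $1/2$, and for the Chambolle–Pock and Douglas–Rachford algorithms. For sequences, when $\|A\|\le1$ and a minimizer exists, the flow and GeLMA approach the set of minimizers in $l_1$, even without a Lagrange multiplier, and the residual obeys a dimension-free bound that is sharp for the flow. They need not converge, however: in an example with a one-dimensional kernel, every trajectory accumulates at every point of a segment of minimizers.

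## 1 Introduction

We study the problem
$$\min \|x\|_1,\quad\text{subject to } Ax=y, \tag{1.1}$$
when the unknown $x$ is a function or an infinite sequence. For a matrix $A$, Moscoso, Novikov, Papanicolaou and Ryzhik [16] proposed to solve (1.1) by following the flow
$$\dot x\in A^*(z+y-Ax)-\tau\,\partial\|x\|_1,\qquad \dot z=y-Ax, \tag{1.2}$$
or its shrinkage-thresholding discretization, GeLMA. They showed that if $AA^*$ is invertible and the minimizer $\bar x$ is unique, then $x(t)\to\bar x$ for every $\tau>0$. Their paper ends with the assertion that this extends readily to infinite dimensions. Both versions of that question are natural in imaging, where the unknown may be a sequence of coefficients or a reflectivity function.

When a Lagrange multiplier exists, algorithms of this type converge weakly in any Hilbert space [2, 8, 19]. For general convex problems weak convergence is all one can expect. Genel and Lindenstrauss [11] showed this for averaged iterations, Baillon [1] for gradient flows, Güler [12] for the proximal point method, Hundal [14] for alternating projections, and Bùi and Combettes [6] for the Douglas–Rachford algorithm. In those examples the nonlinearity is built for the purpose, and one may hope for norm convergence when it is as simple as a coordinatewise threshold; see [3]. Indeed, iterative shrinkage-thresholding for sequences converges in norm when the weights are bounded below [9], and under further assumptions it does so linearly [4].

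Less is known without a multiplier, and for sequences there is none whenever $\bar x$ has infinite support. The analysis of primal-dual regularization in [15] assumes a saddle point. The augmented Lagrangian method of [10] requires an exact minimization at each step. For the Douglas–Rachford algorithm in finite dimensions, Ryu, Liu and Yin [18] obtain, under strong duality, convergence of the objective values on average and along a subsequence.

We show that the theorem of [16] is false for functions, although the only nonlinearity is pointwise soft thresholding. On an interval, the reconstruction can develop finer and finer stripes of undiminished amplitude. On the line it can be unbounded. For sequences the theorem is true, with no rank condition or multiplier, but uniqueness becomes indispensable. We know of no earlier examples of these failures for (1.1).

The idea of moving through an orthonormal sequence in infinitely many stages, with summable errors, comes from [1, 11, 14]. Each of our stages acts as a reflection in a hyperplane, as in the relaxation method of Motzkin and Schoenberg [17]. The description of (1.2) as a damped oscillator, and the energy identities behind Section 4.1, come from [16].

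Section 2 states the results. The examples for functions are built in Section 3, and sequences are treated in Section 4. Section 5 proves three auxiliary lemmas, and Section 6 concludes.

## 2 Formulation and main results

### 2.1 The flow and the discrete algorithms

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, $Y$ a real Hilbert space, and $A:L^2(\mu)\to Y$ a linear operator. We always assume that $\|A\|\le1$. Hilbert norms are written $\|\cdot\|$, and the $L^1$ norm is $\|\cdot\|_1$. Problem (1.1) is posed in $L^1\cap L^2$. The set $\partial\|x\|_1$ consists of all $\xi\in L^2$ with $|\xi|\le1$ and $\xi x=|x|$ almost everywhere. A *multiplier* is a vector $\bar z$ with $A^*\bar z\in\tau\partial\|\bar x\|_1$.

Let $\eta_a(s)=\operatorname{sgn}(s)\max(|s|-a,0)$, applied pointwise, and consider the iteration
$$x_{k+1}=\eta_{\tau h}\big(x_k+hA^*(z_k+\rho(y-Ax_k))\big),\qquad z_{k+1}=z_k+h(y-Ax_k). \tag{2.1}$$
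By *the four methods* we mean the following.

1. The flow (1.2), to which we assign $h=0$ and $\rho=1$.
2. GeLMA, with $\rho=1$ and $0<h\le1/2$.
3. The Chambolle–Pock algorithm [7], with $\rho=2h$ and $0<h<1$. Unequal primal and dual steps reduce to this case by rescaling $z$ and $\tau$.
4. The Douglas–Rachford algorithm, with $h=1$, $\rho=2$ and $AA^*=I$. Its usual variable is the argument of $\eta_\tau$ in (2.1).

For $h>0$ we set $x(t)=x_k$ on $[kh,(k+1)h)$, and similarly for $z$. The multiples of $h$ are called grid times. We write $f^+(t)=f(t+h)$ and $Df=(f^+-f)/h$. For $h=0$, every time is a grid time, $f^+=f$, and $D$ is the right derivative. All four methods then read
$$Dx=A^*w-\tau\xi,\qquad Dz=r,\qquad \xi\in\partial\|x^+\|_1, \tag{2.2}$$
where $r=y-Ax$ and $w=z+\rho r$.

The flow is governed by a maximal monotone operator that is the sum of a subdifferential and a bounded linear map. We use the following facts from [5, Chapter III]. For any initial data there is a unique continuous solution. It is Lipschitz on $[a,\infty)$ for each $a>0$ and satisfies (2.2) for all $t>0$. The function $\|x(t)\|_1$ is locally absolutely continuous on $(0,\infty)$, with derivative $\langle\xi,\dot x\rangle$.

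### 2.2 Functions

The following statement is standard. We include a proof for completeness.

**Proposition 2.1.** *Suppose that $\mu$ is finite, $AA^*$ is invertible, and (1.1) has a unique minimizer $\bar x$. Then a multiplier exists, and $x(t)\to\bar x$ weakly in $L^2$ for each of the four methods.*

Our main example shows that this cannot be improved to convergence in any $L^p$, even along a subsequence.

**Theorem 2.2.** *Let $\mu$ be Lebesgue measure on $(0,1)$. There exist $A$ and $y$, with $AA^*=I$, such that (1.1) has a unique minimizer $\bar x$, which is bounded, and the following holds for every $\tau>0$ and each of the four methods. The solution with $x_0=0$, $z_0=0$ satisfies*
$$\liminf_{t\to\infty}\ \mu\{|x(t)-\bar x|>1/5\}>0 .$$
*Moreover, with $z_0=0$, we have $\liminf_{t\to\infty}\|x(t)-\bar x\|_1>0$ for an open dense set of $x_0\in L^2(0,1)$.*

On the line, weak convergence is lost as well.

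**Theorem 2.3.** *Let $\mu$ be Lebesgue measure on $\mathbb R$. There exist $A$ and $y$, with $AA^*=I$, such that (1.1) has a unique minimizer and, for every $\tau>0$ and each of the four methods, the solution with zero initial data satisfies $\sup_t\|x(t)\|=\infty$.*

### 2.3 Sequences

The next theorem applies in particular to counting measure. It assumes neither a rank condition nor a multiplier.

**Theorem 2.4.** *Suppose that every set of positive measure has measure at least $1$, and that (1.1) has a minimizer $\bar x$. Let $M=\|\bar x\|_1+\|x_0\|+\|z_0\|$. For the flow and for GeLMA,*
$$\|Dx(t)\|^2+\|Ax(t)-y\|^2\le \frac{CM(M+\tau)}{t},\qquad t\ge4, \tag{2.3}$$
*where $C$ is an absolute constant. The $L^1$ distance from $x(t)$ to the set of minimizers tends to zero.*

The corresponding estimate in [16, Corollary 4.6], for a regularized flow, has order $t^{-1/3}$ and a constant that depends on the problem. For the flow, (2.3) is attained up to a constant factor by a scalar problem at each $t\ge\max(4,\tau/M,M/\tau)$; see Section 4.1.

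In finite dimensions each trajectory converges to one minimizer even when there are many. This fails for sequences as soon as a single measurement is missing.

**Theorem 2.5.** *Let $\mu$ be counting measure on $\mathbb N$. There exist $A$ and $y$, with $AA^*=I$ and $\dim\ker A=1$, such that the minimizers of (1.1) form a nontrivial segment whose endpoints have disjoint supports. For the flow and for GeLMA, for every $\tau>0$ and all initial data, every point of this segment is an $l_1$ limit point of $x(t)$ as $t\to\infty$.*

If no rank condition is imposed, we obtain an exact description of the spaces to which the theorem of [16] extends.

**Corollary 2.6.** *Fix $\tau>0$ and $(\Omega,\mu)$. The following are equivalent.*

*(a) $\inf\{\mu(E):\mu(E)>0\}>0$.*

*(b) Whenever $\|A\|\le1$ and (1.1) has a unique minimizer, the flow with zero initial data converges to it in $L^2$.*

*If (a) fails, then (b) fails for a problem that has a multiplier.*

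## 3 Proof of Proposition 2.1 and Theorems 2.2 and 2.3

### 3.1 Outline and three lemmas

A mode of (1.2) with a small singular value $\sigma$ oscillates with frequency about $\sigma$, and is damped only at a rate of order $\sigma^2$. In half a period it reflects $x$ across a hyperplane almost without loss. We arrange that at this moment the threshold is reached on a small set, which stops the oscillation. A much slower mode then carries out the next reflection.

The errors are controlled by three lemmas, proved in Section 5. Their constants depend only on $h$ and $\rho$. Following the usual analysis of primal-dual methods [13], set
$$N(x,z)=\|x\|^2-h(\rho-h)\|Ax\|^2+\|z-hAx\|^2\ge0 .$$
For the flow and GeLMA we have
$$\tfrac12(\|x\|^2+\|z\|^2)\le N(x,z)\le2(\|x\|^2+\|z\|^2). \tag{3.1}$$

**Lemma 3.1.** *Let $(h,\rho)$ be as in one of the four methods, and let $A$ be any operator with $\|A\|\le1$. If $Dx=A^*(z-\rho Ax)-g$ and $Dz=-Ax$, then*
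$$DN(x,z)\le-2\langle g,x^+\rangle-\tfrac\rho2\|Ax^+\|^2 .$$

**Lemma 3.2.** *Let $u=(x,z)$ solve (2.2), and let $\tilde u$ solve the same system with a forcing term $f$ added to its right side. For grid times $a\le t$,*
$$\|u(t)-\tilde u(t)\|\le C\Big(\|u(a)-\tilde u(a)\|+\int_a^t\|f\|\Big).$$

The third lemma lets us ignore both damping and discretization along a slow motion. Here $\operatorname{Var}$ is the total variation on $[a,b]$, jumps included.

**Lemma 3.3.** *Let $a$ be a grid time. Let $X,W,\Xi$ be right-continuous and piecewise $C^1$ on $[a,b]$, with $\Xi(t)\in\partial\|X(t)\|_1$. Put $P=A^*W-\tau\Xi$ and $Q=y-AX$, and define the defect*
$$\Delta=\operatorname{Var}\Big(X-\int_a^{\cdot} P\Big)+\operatorname{Var}\Big(W-\int_a^{\cdot} Q\Big)+\operatorname{Var}P+\operatorname{Var}Q+\|P(a)\|+\|Q(a)\|.$$
*Every solution of (2.2) satisfies, at the grid times in $[a,b]$,*
$$\|x(t)-X(t)\|\le C\big(\|x(a)-X(a)\|+\|z(a)-W(a)\|+\Delta\big).$$

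We also use two simple facts. Multiplying $\mu$ and the inner product of $Y$ by the same constant does not change (2.2). If $A$ is a direct sum over a partition of $\Omega$, then (1.1) and (2.2) split into independent blocks.

### 3.2 Proof of Proposition 2.1

As $\mu$ is finite, $\|\cdot\|_1$ is continuous on $L^2$. The sum rule gives $\bar\xi\in\partial\|\bar x\|_1$ orthogonal to $\ker A$. Since $A^*$ has closed range, $\tau\bar\xi=A^*\bar z$ for some $\bar z$. The pair $(\bar x,\bar z)$ is stationary, so all solutions are bounded by Lemma 3.2.

Apply Lemma 3.1 to $(x-\bar x,z-\bar z)$ with $g=\tau(\xi-\bar\xi)$. We have
$$\langle\xi-\bar\xi,x^+-\bar x\rangle\ge\|x^+\|_1-\langle\bar\xi,x^+\rangle\ge0 .$$
Hence $\|x\|_1-\langle\bar\xi,x\rangle+\|r\|^2$ is integrable in time. It is a step function if $h>0$ and Lipschitz if $h=0$, so it tends to zero. Every weak limit point $x'$ therefore satisfies $Ax'=y$ and $\|x'\|_1\le\langle\bar\xi,x'\rangle=\|\bar x\|_1$. Thus $x'=\bar x$. $\Box$

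### 3.3 The basic block

Let $0<\varepsilon\le1/10$. Take disjoint sets $\Omega_0,G_0,G_1,\dots$ of positive measure, with $\mu(\Omega_0)=1$ and $\mu(G)\le\varepsilon^2$, where $G=\bigcup G_k$. Let $v_0,v_1,\dots$ be orthonormal functions on $\Omega_0$ such that
$$\int v_k\,d\mu=0\quad(k\ge0),\qquad v_0\le1,\qquad v_k\ge-1\quad(k\ge1). \tag{3.2}$$
Put $v_{-1}=0$, and choose positive numbers with
$$\sigma_k\le2^{-k}\varepsilon^2\mu(G_k)^{1/2},\qquad \sigma_{k+1}\le2^{-k}\varepsilon\sigma_k . \tag{3.3}$$
The rows of $A$, indexed by $i\in\{*,0,1,\dots\}$, are
$$a_*=\tfrac12\mathbf 1_{\Omega_0\cup G},\qquad a_k=\sigma_k(v_k-v_{k-1})-\varepsilon\mathbf 1_{G_k}.$$
Let $\Pi$ be the orthogonal projection onto the functions on $\Omega_0$ that are orthogonal to $\mathbf 1_{\Omega_0}$ and to all $v_k$. Define
$$Ax=\big((\langle a_i,x\rangle)_i,\ \Pi x\big)\in l_2\oplus\operatorname{ran}\Pi,\qquad \bar x=\mathbf 1_{\Omega_0}-\tfrac14v_0,\qquad y=A\bar x .$$
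The Gram matrix $\Gamma$ of the $a_i$ has absolute row sums less than $1$, so $\|A\|\le1$. We write $e_i$ for the unit vectors of $l_2$.

To obtain $AA^*=I$ we *pad* the block. Suppose that a further set $\Omega_1$, of measure $\varepsilon^{-2}$, carries orthonormal functions $\psi_i$ with $|\psi_i|=\varepsilon$. The binomial series shows that the symmetric matrix $B=(I-\Gamma)^{1/2}$ has absolute row sums at most $2$. Replace $a_i$ by $a_i+\sum_jB_{ij}\psi_j$. The new rows have Gram matrix $\Gamma+B^2=I$.

With or without padding,
$$|a_i|\le2\varepsilon\quad\text{outside }\Omega_0\cup G. \tag{3.4}$$
What follows holds for both versions, with the Douglas–Rachford algorithm considered only for the padded one.

**Proposition 3.4.** *The function $\bar x$ is the unique minimizer, and $2\tau e_*$ is a multiplier. Given $\tau$, a method and $\gamma>0$, there are $t_0$ and $\varepsilon_0>0$, depending only on these data, with the following property. If $\varepsilon\le\varepsilon_0$ and the initial data are zero, then for every $t\ge t_0$ there are $k\ge1$ and $\alpha,\beta\ge0$ with $\alpha+\beta=1/4$ such that*
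$$\|x(t)-\bar x-\alpha v_{k-1}-\beta v_k\|\le\gamma . \tag{3.5}$$

**Proof.** *Uniqueness.* By (3.4), $2a_*\in\partial\|\bar x\|_1$. Thus $\bar x$ is a minimizer and $2\tau e_*$ is a multiplier. Any minimizer $x$ satisfies $\|x\|_1=\langle2a_*,x\rangle$, so it is nonnegative on $\Omega_0\cup G$ and zero elsewhere.

Let $s_k=\langle x-\bar x,v_k\rangle$. The $k$-th constraint reads
$$\sigma_k(s_k-s_{k-1})=\varepsilon\int_{G_k}x\,d\mu\ge0 .$$
Hence $0=s_{-1}\le s_0\le s_1\le\cdots$. Since $s_k\to0$, all $s_k$ vanish, and $x=0$ on $G$. The remaining constraints give $x=\bar x$.

*The initial layer.* Let $(p,\lambda)$ solve (2.2) with zero data for the scalar problem $A=y=1/2$. Its stationary point is $(1,2\tau)$. Lemma 3.1 gives $\int_0^\infty|p-1|^2<\infty$, so $p\to1$ as in Section 3.2. For large $t$ we then have $D\lambda=o(1)$ and $Dp=\lambda/2-\tau+o(1)$. Integration over intervals of a fixed length shows that $\lambda\to2\tau$. Given $\gamma'>0$, fix a grid time $t_0$ with $|p(t_0)-1|+|\lambda(t_0)-2\tau|\le\gamma'$.

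On $[0,t_0]$, the pair $(p\mathbf 1_{\Omega_0},\lambda e_*)$ solves (2.2) for the block with a forcing of norm $O(\varepsilon)$. Indeed, its residual is $\frac12(1-p)e_*+O(\varepsilon)$. On $\Omega_0$ we use the scalar subgradient. On $G$ we take $\xi=0$, at a cost $O(\|\mathbf 1_G\|)=O(\varepsilon)$. On the rest of $\Omega$, the multiple of $a_*$ that occurs is bounded by $\tau$ for small $\varepsilon$, by (3.4), and is cancelled by $\tau\xi$. Lemma 3.2 gives
$$\|x(t_0)-\mathbf 1_{\Omega_0}\|+\|z(t_0)-2\tau e_*\|\le\gamma'+O(\varepsilon). \tag{3.6}$$

*The reflections.* For $k\ge1$ let $t_k=t_{k-1}+\pi/(\sqrt2\sigma_k)$. On $[t_{k-1},t_k)$ put
$$\theta=\sqrt2\sigma_k(t-t_{k-1}),\qquad\alpha=\frac{1+\cos\theta}8,\qquad\beta=\frac{1-\cos\theta}8,\qquad\zeta=\frac{\sin\theta}{4\sqrt2}.$$
Then
$$\dot\beta=-\dot\alpha=\sigma_k\zeta,\qquad\dot\zeta=\sigma_k(\alpha-\beta). \tag{3.7}$$
Define
$$X=\bar x+\alpha v_{k-1}+\beta v_k+\alpha g_{k-1},\qquad W=2\tau e_*+\zeta e_k,$$
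where
$$g_j=\frac{\sigma_j}{\varepsilon}\Big(\frac{\mathbf 1_{G_j}}{\mu(G_j)}-\mathbf 1_{\Omega_0}\Big),\qquad\|g_j\|\le2^{1-j}\varepsilon .$$
Let $\Xi=1$ on $\Omega_0$ and $\Xi=A^*W/\tau$ elsewhere. For small $\varepsilon$ we have $\Xi\in\partial\|X\|_1$, because:

- On $\Omega_0$, (3.2) gives $X\ge\frac12-\varepsilon$.
- On $G_j$ with $j\ne k$, we have $X\ge0$ and $\Xi=1$.
- On $G_k$, we have $X=0$ and $\Xi=1-\varepsilon\zeta/\tau\in[0,1]$.
- Elsewhere, $X=0$ and $|\Xi|\le2\varepsilon(2\tau+1)/\tau\le1$.

The function $g_{k-1}$ has integral zero and cancels the residual of row $k-1$. Consequently
$$P=\sigma_k\zeta(v_k-v_{k-1}),\qquad Q=\sigma_k(\alpha-\beta)e_k+\sigma_{k+1}\beta e_{k+1}.$$
The functions $W$ and $\alpha v_{k-1}+\beta v_k$ are continuous from one stage to the next. By (3.7), only the term $\alpha g_{k-1}$ contributes to $\operatorname{Var}(X-\int P)$. It jumps at $t_{k-1}$ and then decreases to zero, so it contributes at most $\|g_{k-1}\|$. Only the $e_{k+1}$ component contributes to $\operatorname{Var}(W-\int Q)$, and it gives at most $\sigma_{k+1}/\sigma_k$. The variations of $P$ and $Q$ in this stage are $O(\sigma_k)$.

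By (3.3), the defect on any interval $[t_0,b]$ is therefore at most $C\varepsilon$. Also $X(t_0)=\mathbf 1_{\Omega_0}+g_0/4$ and $W(t_0)=2\tau e_*$. Lemma 3.3 and (3.6) give $\|x-X\|\le C\gamma'+O(\varepsilon)$ at all grid times after $t_0$. Choosing first $\gamma'$ and then $\varepsilon_0$ proves (3.5). $\Box$

### 3.4 The end of the proof of Theorem 2.2

Partition $(0,1)$ into intervals $I_n$, $n\ge10$. After rescaling the measure, place on $I_n$ a padded block with $\varepsilon=1/n$. Take $\Omega_0$ and $\Omega_1$ to be intervals, and let $v_k$ and $\psi_i$ be their normalized Rademacher functions. The direct sum of the blocks satisfies $AA^*=I$. It has a unique minimizer $\bar x$, and $0\le\bar x\le5/4$.

Fix $\tau$ and a method. Proposition 3.4 applies with $\gamma=1/40$ to every block with $n$ large. On half of $\Omega_0$ we have $v_{k-1}=v_k$, and there $|\alpha v_{k-1}+\beta v_k|=1/4$. By Chebyshev's inequality, the function in (3.5) has modulus at least $1/20$ on at most a quarter of $\Omega_0$. Hence $|x(t)-\bar x|>1/5$ on at least a quarter of $\Omega_0$ for all $t\ge t_0$.

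This argument needs only that $x_0$ vanish on one $I_n$ with $n$ large, and such $x_0$ are dense in $L^2$. The condition $\liminf\|x(t)-\bar x\|_1>0$ is open by Lemma 3.2. $\Box$

### 3.5 Proof of Theorem 2.3

For each $n\ge1$ let $b=2^{-n}$, $\omega=4^{-n}$ and $\sigma=\omega/n$. Take intervals $S,H,G$ of lengths $\omega^2,1,n^2$, all disjoint as $n$ varies. Let $e_S,e_H,e_G$ be their indicators normalized in $L^2$, and set
$$\nu_n=e_S-2\omega e_H+2\sigma e_G,\qquad\bar x_n=be_H .$$
Let $Y$ be the orthogonal complement of all the $\nu_n$, and let $A$ be the orthogonal projection onto $Y$. Then $A^*$ is the inclusion and $AA^*=I$. Put $\bar x=\sum\bar x_n$ and $y=A\bar x$. Since
$$\|\bar x_n+s\nu_n\|_1\ge\omega|s|+(b-2\omega s)+2\omega|s|\ge b+\omega|s|,$$
the unique minimizer is $\bar x$.

Fix $\tau$ and a method, and restrict attention to block $n$. There $\|y-be_H\|\le2b\omega$ and $\|Ae_G-e_G\|\le2\sigma$. For $0\le t<t_1=\tau/b$ take
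$$X=0,\qquad W=ty,\qquad\Xi=(t/t_1)\mathbf 1_H .$$
Then $\dot W=Q=y$ and $\|P\|\le2\tau\omega$.

Afterwards, while $\theta=2\sigma(t-t_1)\le\pi/2$, let $s=\frac{n\tau}2\sin\theta$ and $\zeta=\frac{n\tau}2(1-\cos\theta)$. Take
$$X=\bar x_n+s(e_S-2\omega e_H),\qquad\tau\Xi=\tau\mathbf 1_{S\cup H}+\zeta e_G,\qquad W=\tau\Xi+\dot s\,e_S .$$
We have $W\in Y$, because $\langle W,\nu_n\rangle=-\tau\omega+2\sigma\zeta+\dot s=0$. For large $n$ we have $X\ge0$, so $\Xi\in\partial\|X\|_1$. Finally, $P=\dot s\,e_S$ and $Q=2\sigma sAe_G=\dot\zeta Ae_G$.

The defect over both phases, including the jump at $t_1$, is $O(b+\omega/b+n\omega)$. This tends to zero as $n\to\infty$. Since $s$ reaches $n\tau/2$, Lemma 3.3 gives $\sup_t\|x(t)\|\ge n\tau/2-1$ for all large $n$. $\Box$

## 4 Proof of Theorems 2.4 and 2.5 and Corollary 2.6

### 4.1 Proof of Theorem 2.4

Here $\Omega$ is a countable union of atoms and $\|x\|\le\|x\|_1$. All constants $C$ are absolute. The proof in [16] relies on a uniform bound for $z(t)$, which is not available. We show instead that the solution is $o(\sqrt t)$ and its velocity is $O(1/\sqrt t)$. Their product controls the error in the objective.

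*Step 1: growth.* Lemma 3.1 with $g=\tau\xi$ gives
$$DN(x-\bar x,z)\le2\tau(\|\bar x\|_1-\|x^+\|_1). \tag{4.1}$$
For $T\ge1$ let $R^2=M^2+\tau MT$. Then
$$\sup_{[0,6T]}(\|x\|+\|z\|+\|r\|)\le CR,\qquad\tau\int_1^{6T}\|x\|_1\le CR^2,\qquad\int_1^{6T}\|x\|\le CMT. \tag{4.2}$$
The third bound follows from the first if $\tau T\le M$, and from the second otherwise.

*Step 2: the energy identity.* Let $E=N(Dx,Dz)$. By (3.1), it is comparable to the left side of (2.3). For $h>0$, Lemma 3.1 gives
$$DE\le-2\tau\langle D\xi,Dx^+\rangle-\tfrac12\|Dr^+\|^2, \tag{4.3}$$
and $\langle D\xi,Dx^+\rangle\ge0$ by monotonicity. For $h=0$ we apply the lemma to difference quotients and pass to the limit. In both cases $E$ is nonincreasing and, with $e=E(T)^{1/2}$,
$$\|Dx\|+\|r\|\le Ce\ \text{ on }[T,\infty),\qquad\int_{T+1}^\infty\|Dr\|^2\le2e^2 . \tag{4.4}$$

Take the inner product of the first equation in (2.2) with $Dx$. For grid times $1\le a<b$,
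$$\int_a^b\|Dx\|^2=-\int_a^b\langle w,Dr\rangle-\tau\big(\|x(b)\|_1-\|x(a)\|_1\big)-\vartheta . \tag{4.5}$$
Here $\vartheta=0$ if $h=0$. If $h>0$, then $D\|x\|_1$ lies between $\langle\xi(t-h),Dx\rangle$ and $\langle\xi(t),Dx\rangle$. Together with (4.3), this gives $0\le\vartheta\le E(a-h)$.

First take $T=1$. Choose grid times $a\in[1,2]$ with $\tau\|x(a)\|_1\le CR^2$, and $b\in[3,4]$. Since $\|Dr\|\le\|Dx\|$, (4.2) and (4.5) give $\int_a^b\|Dx\|^2\le CR^2$. Thus
$$E(4)\le CM(M+\tau). \tag{4.6}$$

*Step 3: short intervals.* Let $0<\kappa\le1/2$ and $T\ge\kappa^{-2}$. Choose a grid time $L\in[\kappa\sqrt T,2\kappa\sqrt T]$, so that $1\le L\le T/2$. Apply (4.5) with $a\in[T+1,4T]$ and $b=a+L$. The vector $A^*w(a-h)-Dx(a-h)$ belongs to $\tau\partial\|x(a)\|_1$. Convexity and (4.4) therefore give
$$\begin{aligned}\int_a^b\|Dx\|^2&\le-\int_a^b\langle w-w(a-h),Dr\rangle+\langle Dx(a-h),x(b)-x(a)\rangle\\&\le CLe\int_a^b\|Dr\|+Ce\big(\|x(a)\|+\|x(b)\|\big).\end{aligned}$$
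Integrate in $a$, or sum with weight $h$, and divide by $LT$. By (4.4), $\int_{T+1}^{5T}\|Dr\|\le Ce\sqrt T$. Using also the third bound in (4.2), we obtain
$$\frac1T\int_{2T}^{4T}\|Dx\|^2\le C\kappa e^2+\frac{CMe}{\kappa\sqrt T}. \tag{4.7}$$

*Step 4: one long interval.* Let $a$ be the first grid time with $a\ge2T$. By (4.2), there is a grid time $b\in[3T,4T]$ with $\tau\|x(b)\|_1\le CR^2/T$. We have
$$-\langle w,Dr\rangle=-D\langle z,r\rangle+\|r\|^2-(1-h)\langle r,Dr\rangle .$$
Insert this in (4.5), and use (4.2) and (4.4):
$$\frac12\int_a^b\|r\|^2\le\int_a^b\|Dx\|^2+C\Big(e^2+Re+\frac{R^2}T\Big). \tag{4.8}$$

Since $E$ is nonincreasing, (4.7), (4.8) and Young's inequality yield
$$E(4T)\le C\kappa E(T)+C\kappa^{-3}\,\frac{M(M+\tau)}T .$$
Fix $\kappa$ with $C\kappa\le1/8$. The function $f(T)=TE(T)$ then satisfies $f(4T)\le f(T)/2+CM(M+\tau)$ for $T\ge\kappa^{-2}$. By (4.6), $f\le CM(M+\tau)$ on $[4,4\kappa^{-2}]$. Induction proves (2.3).

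*Step 5: convergence.* As $r\to0$, all weak limit points of $x(t)$ satisfy the constraint. Sets bounded in $L^1$ are bounded in $L^2$, so weak lower semicontinuity gives $\liminf\|x(t)\|_1\ge\|\bar x\|_1$. Now (4.1) shows that $\|x(t)\|+\|z(t)\|=o(\sqrt t)$. By (2.3),
$$\tau(\|x^+\|_1-\|\bar x\|_1)\le\langle\tau\xi,x^+-\bar x\rangle=-\langle w,r^+\rangle-\langle Dx,x^+-\bar x\rangle\to0 .$$
Hence $\|x(t)\|_1\to\|\bar x\|_1$. Every sequence of times tending to infinity thus has a subsequence along which $x(t)$ converges weakly to a minimizer. It then converges on each atom, and the $L^1$ norms converge, so it converges in $L^1$. $\Box$

*Sharpness of (2.3).* Consider the scalar flow with $A=\sigma$, $\bar x=M$ and zero data. Fix $t\ge\max(4,\tau/M,M/\tau)$. If $\sigma^2=\tau/(M(t+1))$, then $x$ vanishes up to time $t$, and $r(t)^2=\tau M/(t+1)$.

If instead $\sigma^2=1/t$, then $x$ leaves zero with zero velocity. It stays nonnegative because $E\le\sigma^2M^2$. Thus $\dot E=-2\sigma^2\dot x^2\ge-2\sigma^2E$, and $E(t)\ge\exp(-2)M^2/t$.

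### 4.2 Proof of Theorem 2.5

Partition $\mathbb N$ into sets $J_k$ with $k$ elements, $k\ge1$. Put
$$\sigma_k=2^{-3^k}\quad(k\ge2),\qquad\sigma_1=\sum_{k\ge2}(-1)^kk\sigma_k>\sigma_2 .$$
For $j\in J_k$ let $\nu_j=(-1)^k\sigma_k$ and $\bar x_j=\sigma_k$. Note that $\sum_j\nu_j=0$. Let $A$ be the orthogonal projection onto $Y=\nu^\perp$, and let $y=A\bar x$. The feasible points are $\bar x+s\nu$, and
$$\|\bar x+s\nu\|_1=\tfrac12\|\nu\|_1\big(|1+s|+|1-s|\big).$$
The minimizers correspond to $|s|\le1$. The two endpoints are supported on the even and on the odd blocks.

Write a solution as $x=\bar x+s(t)\nu-r$. By Theorem 2.4, $s$ is bounded, its limit points lie in $[-1,1]$, $Ds\to0$ and $\|r\|=O(t^{-1/2})$. Also $\|r\|_1\to0$. It suffices to prove that $\limsup s=1$ and $\liminf s=-1$. Since $w\perp\nu$,
$$\|\nu\|^2Ds=-\tau\langle\nu,\xi\rangle=\tau\sum_j\nu_j(1-\xi_j). \tag{4.9}$$

For $j\in J_k$ we have $r_j=-x_j+O(\sigma_k)$. Thus $(x_j,z_j)$ solves the scalar system with $A=1$, $y=0$ and a forcing $O(\sigma_k)$. Comparison with the zero solution in Lemma 3.2 gives
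$$|x_j(t)|+|z_j(t)|\le C'\big(|x_j(0)|+|z_j(0)|+\sigma_kt\big),$$
where $C'$ does not depend on $j$. The initial values tend to zero as $k\to\infty$. Hence there is $c>0$ such that, for large $k$, both $|x_j|$ and $|w_j|$ are at most $\tau/4$ up to time $T_k=c/\sigma_k$.

Let $I_k$ be the longest interval in $[T_k/2,T_k]$ with grid endpoints. Integrating $\tau\xi_j=w_j-Dx_j$ gives, for large $k$,
$$\int_{I_k}(1-\xi_j)\ge\tfrac12|I_k|,\qquad j\in J_k . \tag{4.10}$$

Suppose that $s(t)\le1-\delta$ for all large $t$, with $\delta>0$. Take $k$ large and even, and integrate the sum in (4.9) over $I_k$.

- By (4.10), the block $J_k$ contributes at least $k\sigma_k|I_k|/2\ge ck/5$.
- The other even blocks contribute nonnegative amounts.
- For odd $l<k$, $j\in J_l$ and $t\ge T_k/2$, we have $x_j\ge\delta\sigma_{k-1}-O(\sigma_k^{1/2})>0$, because $\sigma_k=\sigma_{k-1}^3$. Hence $\xi_j=1$, and these terms vanish.
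- The blocks with $l>k$ contribute at most $2T_k\sum_{l>k}l\sigma_l=o(1)$ in modulus.

The increment of $s$ over $I_k$ therefore tends to infinity, which contradicts the boundedness of $s$. So $\limsup s=1$. The same argument with odd $k$ gives $\liminf s=-1$. $\Box$

### 4.3 Proof of Corollary 2.6

If (a) holds, rescale $\mu$ and apply Theorem 2.4.

If (a) fails, there is a sequence of disjoint sets of positive measure whose total measure is at most $1$. From its odd terms choose distinct sets $E_k,F_k$ with $\mu(E_k)\le\mu(F_k)^2$. Let $\Omega_0$ be their union, and rescale $\mu$ so that $\mu(\Omega_0)=1$. This preserves the inequalities. The normalized multiples of
$$\frac{\mathbf 1_{E_k}}{\mu(E_k)}-\frac{\mathbf 1_{F_k}}{\mu(F_k)}$$
are orthonormal, have integral zero, and are bounded below by $-1$. After changing the sign of the first one, they satisfy (3.2).

Choose the $G_k$ among sufficiently late even terms of the sequence. Apply Proposition 3.4 to the unpadded block with $\gamma=1/40$. Since $\|\alpha v_{k-1}+\beta v_k\|\ge1/(4\sqrt2)$, the flow stays away from $\bar x$. $\Box$

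## 5 Proofs of the auxiliary lemmas

### 5.1 Proof of Lemma 3.1

For $h=0$, differentiation gives $\dot N=-2\langle g,x\rangle-2\rho\|Ax\|^2$.

For $h>0$, use $z-\rho Ax=z^+-(\rho-h)Ax$ to write
$$2h\langle g,x^+\rangle=2\langle x-x^+,x^+\rangle+2h\langle z^+,Ax^+\rangle-2h(\rho-h)\langle Ax,Ax^+\rangle .$$
Express each inner product through squared norms. With $d=x^+-x$, the right side becomes
$$N(x,z)-N(x^+,z^+)-h(2\rho-3h)\|Ax^+\|^2-\big(\|d\|^2-h(\rho-h)\|Ad\|^2\big).$$
In all cases $h(\rho-h)\le1$ and $2\rho-3h\ge\rho/2$, which gives the claim. $\Box$

### 5.2 Proof of Lemma 3.2

For $h=0$, monotonicity gives $\frac12\frac d{dt}\|u-\tilde u\|^2\le\|f\|\,\|u-\tilde u\|$, and the claim follows.

For $h>0$, let $\mathcal S$ be the map (2.1). By Lemma 3.1 and monotonicity, $N$ does not increase along the difference of two solutions. If $h(\rho-h)<1$, then $N$ is equivalent to the squared norm. For the Douglas–Rachford algorithm,
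$$N(x,z)=\|x-A^*Ax\|^2+\|z-Ax\|^2=\|x+A^*(z-2Ax)\|^2,$$
so $N$ bounds the squared norm of each component of the difference one step later. In either case the powers $\mathcal S^k$ have a common Lipschitz constant $C$. By telescoping, any sequence $\tilde u_k$ satisfies
$$\|\mathcal S^ku_0-\tilde u_k\|\le C\Big(\|u_0-\tilde u_0\|+\sum_{j<k}\|\tilde u_{j+1}-\mathcal S\tilde u_j\|\Big). \tag{5.1}$$
Since $\eta_{\tau h}$ is nonexpansive, a forcing $f$ causes an error of at most $h\|f\|$ in each step. $\Box$

### 5.3 Proof of Lemma 3.3

For $h=0$, the pair $(X,W-\rho Q)$ solves (2.2) between its jumps, with forcing $(\dot X-P,\ \dot W-Q-\rho\dot Q)$. Lemma 3.2 holds with $C=1$ in this case. We apply it on each piece and add the jumps.

For $h>0$, let $X_k,W_k,\Xi_k,P_k,Q_k$ be the values at time $a+kh$. Put $X_{-1}=X_0$ and $Q_{-1}=Q_0$, and set
$$\tilde u_k=(X_{k-1},\ W_k-\rho Q_{k-1}).$$
The first component of $\mathcal S\tilde u_k$ is $\eta_{\tau h}(X_{k-1}+hA^*W_k)$, while $X_k=\eta_{\tau h}(X_k+h\tau\Xi_k)$. Therefore
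$$\|\tilde u_{k+1}-\mathcal S\tilde u_k\|\le\|X_k-X_{k-1}-hP_k\|+\|W_{k+1}-W_k-hQ_{k-1}\|+\rho\|Q_k-Q_{k-1}\| .$$
Compare $hP_k$ and $hQ_{k-1}$ with the integrals of $P$ and $Q$ over the corresponding steps. This shows that the sum of the right sides is at most $C\Delta$. Since also $\|X_k-X_{k-1}\|\le\Delta$, the lemma follows from (5.1). $\Box$

## 6 Conclusions

Whether the convergence theorem of [16] survives in infinite dimensions depends on the underlying measure. Under its own hypotheses of full rank and uniqueness, the flow converges in norm for sequences. On an interval it converges weakly and in general no better, and on the line it may be unbounded. No choice of the relaxation parameter removes these failures. Without uniqueness, convergence can fail for sequences too.

The operators in our examples are constructed for the purpose and have infinite rank. We have not shown that such behavior occurs for the Green's function operators of array imaging. We also do not know whether full rank restores norm convergence for sequences with rapidly decaying weights, since the example in Corollary 2.6 does not have full rank.
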